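\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Global Convergence and Cycling of the Lyapunov Surrogate Method for Plane Curve Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Lyapunov surrogate method decreases the Lyapunov function after which it is named. We show that each update is exactly a gradient step on that function, with a Barzilai--Borwein step size. For a line and the graph of a function $f$, we then prove descent, and convergence from every starting point, whenever $1/2\le (f/f')'\le 2$. Both constants are sharp: beyond either one there are analytic curves for which the method has an attracting cycle. The method also has a cycle for the classical circle and line problem, and an attracting cycle for a strictly feasible polyhedral problem in $\mathbb{R}^2$.
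\end{abstract}

\section{Introduction}

Given closed subsets $A$ and $B$ of a Hilbert space $\mathcal H$, the feasibility problem asks for a point of $A\cap B$. The Douglas--Rachford method (DR) solves it when the sets are convex \cite{LM}, and often when they are not. Much of the nonconvex theory has grown out of the case of a line and a plane curve. Borwein and Sims proved local convergence for a circle \cite{BS}, and Benoist proved convergence from every point off the axis of symmetry by constructing a Lyapunov function \cite{Ben}. Dao and Tam carried his construction over to graphs of functions \cite{DT}.

The DR iterates for these problems spiral, and they do so slowly when the sets meet at a small angle. Lindstrom's Lyapunov surrogate method (LT) uses two DR steps to fit a spherical model of the Lyapunov function, and jumps to the centre of the model \cite{Lin}. It has been applied to wavelet construction \cite{DHLw} and to signal recovery \cite{CaL}.

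Collard and Lindstrom proved that LT is locally quadratically convergent for a line and an analytic graph that meet non-tangentially \cite{CL1}. The same rate was already known for the circumcentered reflection method \cite{DHL}. The global results that we know of concern affine sets, for which the Lyapunov function is itself spherical. LT is exact for two lines \cite{Lin}. For two affine subspaces it returns the projection of the DR limit onto the affine hull of the iterates used, and a higher order version recovers that limit exactly \cite{CL2}.

For curved sets, the Lyapunov function certifies convergence of DR far from the solution. It is therefore natural to ask whether minimising the surrogate decreases the true Lyapunov function, so that LT inherits the certificate. In this paper we answer that question. Consider all graphs with $\alpha\le (f/f')'\le\beta$, where $0<\alpha<1<\beta$. DR converges globally on every such class. We prove that LT decreases the Lyapunov function throughout the class, and converges globally throughout the class, if and only if
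\[
\alpha\ge \tfrac12\qquad\text{and}\qquad\beta\le 2.
\]
When these inequalities are strict, we obtain a global linear rate that does not depend on the angle of intersection.

It is known from \cite{Lin} that the LT update lies along gradient directions of the Lyapunov function, and in \cite[Appendix~A]{CL1} the coefficients for plane curves are found by solving a linear system. Our starting point is that one of those coefficients is the two-point step size of Barzilai and Borwein \cite{BB}. This holds in any Hilbert space. We finish with exact examples showing that neither Benoist's theorem nor the convex convergence theorem for DR extends to LT.

\section{Preliminaries}

For a closed set $C$ we write $P_C$ for an arbitrary selection of the nearest point map, and $R_C:=2P_C-I$. A $2$-cycle $\{y,y'\}$ of a map $G$ on $\mathbb R^2$ is \emph{attracting} if $G$ is $C^1$ near both points and $D(G^2)(y)$ has spectral radius less than $1$. We use two standard facts about such a cycle. It attracts all orbits that start near it, and, by the implicit function theorem, it persists under perturbations of $G$ that are $C^1$-small near $y$ and $y'$.

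\subsection{Douglas--Rachford Method}

The DR operator is $T:=\frac12(I+R_BR_A)$. When $A=\mathbb R\times\{0\}$, it reads
\begin{equation}\label{eq:T}
T(x,z)=(0,z)+P_B(x,-z).
\end{equation}
Let $B$ be the graph of a differentiable function $f$. Then $T(x,z)=(t,z+f(t))$, where $t$ minimises $(t-x)^2+(f(t)+z)^2$. As in \cite{DT}, the first order condition gives
\begin{equation}\label{eq:S}
S(Ty)=y,\qquad\text{where}\quad S(x,z):=\big(x+zf'(x),\,z-f(x)\big).
\end{equation}

Following \cite{Lin}, we say that a map $T:\mathcal H\to\mathcal H$ is \emph{spiralling} for a differentiable function $V$ if
\begin{equation}\label{eq:spiral}
\langle\nabla V(Ty),\,y-Ty\rangle=0\qquad\text{for all }y.
\end{equation}
If $V$ is also $\alpha$-strongly convex, then \eqref{eq:spiral} implies
\begin{equation}\label{eq:DRdescent}
V(Ty)\le V(y)-\tfrac\alpha2\|y-Ty\|^2.
\end{equation}

\subsection{Lyapunov Surrogate Method}

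For $y\in\mathcal H$, put $v^0:=y$, $v^1:=Ty$ and $v^2:=T^2y$. If these points are collinear, then $L_Ty:=v^1$. Otherwise $L_Ty$ is the unique point $u$ of their affine hull such that
\begin{equation}\label{eq:LT}
\langle u-v^1,v^1-v^0\rangle=0\qquad\text{and}\qquad\langle u-v^2,v^2-v^1\rangle=0.
\end{equation}
LT is the iteration $y^{n+1}:=L_Ty^n$. When $A$ is affine, the projected variant (PLT) studied in \cite{CL1} is the iteration $y^{n+1}:=L_TP_Ay^n$.

\section{Global Convergence}

We first identify the LT update for an arbitrary spiralling map.

\begin{lemma}\label{lem:BB}
Let $T$ be spiralling for $V$, and suppose that $v^0,v^1,v^2$ are not collinear. Let $E$ be the subspace parallel to their affine hull, and set
\[
k:=\frac{\langle\nabla V(v^2)-\nabla V(v^1),\,v^2-v^1\rangle}{\|v^2-v^1\|^2}.
\]
Then $P_E\nabla V(Ty)=-k\,(L_Ty-Ty)$.
\end{lemma}

\begin{proof}
Put $d:=v^2-v^1$, $h:=L_Ty-v^1$ and $g:=P_E\nabla V(v^1)$. By \eqref{eq:LT} we have $\langle h,d\rangle=\|d\|^2$, so $h\ne0$. Both $g$ and $h$ lie in the plane $E$ and are orthogonal to the nonzero vector $v^1-v^0\in E$. Hence $g=th$ for some $t\in\mathbb R$. Since $\langle\nabla V(v^2),d\rangle=0$, we have
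\[
t\|d\|^2=\langle g,d\rangle=\langle\nabla V(v^1)-\nabla V(v^2),d\rangle=-k\|d\|^2.\qedhere
\]
\end{proof}

The number $1/k$ is the step size of \cite{BB} for the pair $v^1,v^2$. Thus LT takes a gradient step on $V$ without ever evaluating $V$ or its gradient. The usual estimates for gradient steps now apply.

\begin{proposition}\label{prop:Hilbert}
Let $T:\mathcal H\to\mathcal H$ be spiralling for a $C^2$ function $V$ with $\alpha I\preceq\nabla^2V\preceq\beta I$, where $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item If $v^0,v^1,v^2$ are not collinear and $\hat y$ minimises $V$ on their affine hull, then
\[
\|L_Ty-\hat y\|\le(\beta/\alpha-1)\|Ty-\hat y\|.
\]
\item If $\beta\le2\alpha$, then $V(L_Ty)\le V(Ty)$ for all $y$, and every LT sequence satisfies $\sum_n\|y^n-Ty^n\|^2<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $k\in[\alpha,\beta]$. Moreover $P_E\nabla V(v^1)=H(v^1-\hat y)$, where $H$ is an average of Hessians of the restriction of $V$ to the affine hull. So $L_Ty-\hat y=(I-H/k)(v^1-\hat y)$, which gives (i).

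The first claim of (ii) is trivial in the collinear case. Otherwise, with $h:=L_Ty-Ty$, Lemma~\ref{lem:BB} gives $V(L_Ty)\le V(Ty)-(k-\beta/2)\|h\|^2$. The second claim follows by summing \eqref{eq:DRdescent}.
\end{proof}

For two affine subspaces one may take $\alpha=\beta$, and (i) becomes the two-step case of \cite[Lemma~15]{CL2}. We will see that the factor $2$ in (ii) cannot be increased. Nevertheless, for plane curves the ratio $\beta/\alpha$ can be as large as $4$. We work in the following setting.

\begin{enumerate}[label=\textbf{A\arabic*},align=left]
\item\label{A1} $A:=\mathbb R\times\{0\}$ and $B:=\operatorname{gra}f$, where $f\in C^2(\mathbb R)$, $f(0)=0$, and $f'$ has no zeros.
\end{enumerate}
Write $N:=f/f'$, so that $N'=1-ff''/(f')^2$, $N(0)=0$ and $N'(0)=1$. The Lyapunov function of \cite[Section~5]{DT} is
\[
V(x,z):=F(x)+\tfrac12z^2,\qquad F(x):=\int_0^xN(t)\,dt.
\]
Our second assumption bounds its Hessian.
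\begin{enumerate}[label=\textbf{A\arabic*},align=left,start=2]
\item\label{A2} $\alpha\le N'\le\beta$ on $\mathbb R$, where $0<\alpha<1<\beta$.
\end{enumerate}
Let $\mathcal F_{\alpha,\beta}$ be the class of functions that satisfy \ref{A1} and \ref{A2}. The condition $N'\le2$ says that $f^2$ is convex, and $N'\ge1/2$ says that $\sqrt{|f|}$ is concave on each side of $0$. Multiplying $f$ by a nonzero constant changes the angle between $A$ and $B$, but does not change $N$ or $V$.

Write $v^i=(x_i,z_i)$. By \eqref{eq:S},
\begin{equation}\label{eq:step}
v^{i-1}-v^i=f'(x_i)\big(z_i,-N(x_i)\big)\qquad(i=1,2),
\end{equation}
so $T$ is spiralling for $V$. Clearly $L_T0=0$. If $y\neq0$, then $v^1$ and $v^2$ are nonzero because $S(0)=0$, and so both steps in \eqref{eq:step} are nonzero. If they were parallel, then \eqref{eq:spiral} would give $k=0$, whereas $k\ge\alpha$. Hence the collinear case occurs only at $y=0$, and for $y\ne0$ Lemma~\ref{lem:BB} reads
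\begin{equation}\label{eq:plane}
L_Ty=Ty-\frac1k\nabla V(Ty),\qquad k=\frac{N(x_2)^2+mz_2^2}{N(x_2)^2+z_2^2}.
\end{equation}
Here $m$ is the mean value of $N'$ between $x_1$ and $x_2$, understood as $N'(x_1)$ if $x_1=x_2$.

The triangle with vertices $v^1,v^2,L_Ty$ has a right angle at $v^2$. The next lemma exploits this.

\begin{lemma}\label{lem:triangle}
Let $W(x,z):=\Phi(x)+z^2/2$, where $\Phi\in C^2(\mathbb R)$ and $\frac12+\varepsilon\le\Phi''\le2-2\varepsilon$ for some $\varepsilon\in[0,\frac12)$. Let $p,d,h\in\mathbb R^2$ satisfy $d\ne0$ and $\langle h-d,d\rangle=0$, and put $k:=\langle\nabla W(p+d)-\nabla W(p),d\rangle/\|d\|^2$. Then
\[
W(p+h)-W(p)-\langle\nabla W(p),h\rangle\le(k-\varepsilon)\|h\|^2.
\]
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{theorem}\label{thm:global}
Let $f\in\mathcal F_{\alpha,\beta}$ with $\alpha\ge1/2$ and $\beta\le2$. Put $\varepsilon:=\min\{\alpha-\frac12,\,1-\frac\beta2\}$ and $q:=1-2\alpha\varepsilon/\beta^2$. For every $y^0\in\mathbb R^2$, the LT sequence has the following properties.
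\begin{enumerate}[label=(\roman*)]
\item $V(y^{n+1})\le qV(Ty^n)\le qV(y^n)$ for all $n$.
\item $(y^n)_n$ converges to $0$ superlinearly.
\item If $N'$ is $K$-Lipschitz on $\{x:F(x)\le V(y^0)\}$, then $\|y^{n+1}\|\le16K\|y^n\|^2$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y\ne0$. Apply Lemma~\ref{lem:triangle} with $W=V$, $p=v^1$, $d=v^2-v^1$ and $h=L_Ty-v^1$. Since $\nabla V(v^1)=-kh$, we obtain
\[
V(L_Ty)\le V(v^1)-\varepsilon\|h\|^2=V(v^1)-\frac{\varepsilon}{k^2}\|\nabla V(v^1)\|^2.
\]
Now $k\le\beta$, and strong convexity gives $\|\nabla V\|^2\ge2\alpha V$. Together with \eqref{eq:DRdescent}, this proves (i).

In particular $V(y^{n+1})\le V(y^n)-\frac\alpha2\|y^n-Ty^n\|^2$, even when $\varepsilon=0$. So $y^n-Ty^n\to0$, and $(Ty^n)_n$ is bounded. As $|f'|$ is bounded away from zero on bounded sets, \eqref{eq:step} gives $\nabla V(Ty^n)\to0$. Hence $Ty^n\to0$, and $y^n\to0$.

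For the rates, let $J$ be the smallest interval containing $0$, $x_1$ and $x_2$. Write $N(x_1)=\mu x_1$ with $\mu\in N'(J)$. By \eqref{eq:plane},
\[
L_Ty=\frac1k\big((k-\mu)x_1,\,(k-1)z_1\big).
\]
The numbers $1$, $\mu$ and $m$ lie in the interval $N'(J)$, and so does $k$, which lies between $1$ and $m$. Since $V(v^i)\le V(y)$ and $\frac14\|\cdot\|^2\le V\le\|\cdot\|^2$, we have $\|v^i\|\le2\|y\|$. Using $k\ge1/2$, we conclude that
\[
\|L_Ty\|\le4\Big(\max_JN'-\min_JN'\Big)\|y\|.
\]
The interval $J$ has length at most $4\|y\|$ and lies in $\{x:F(x)\le V(y)\}$. This gives (iii), and continuity of $N'$ at $0$ completes (ii).
\end{proof}

The constants $q$ and $16K$ are unchanged when $f$ is rescaled. By contrast, the local rate of DR is $(1+f'(0)^2)^{-1/2}$ \cite{DT}, which tends to $1$ as the angle closes. Theorem~\ref{thm:global} also contains the local theorem of \cite{CL1}. Near the origin, $L_T$ depends only on the values of $f$ near $0$, and continuing $N$ affinely outside a small interval places $f$ in $\mathcal F_{1/2,2}$.

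We next show that neither constant can be improved.

\begin{lemma}\label{lem:cycles}
Let $0<\alpha<1<\beta$. If $\alpha<1/2$ or $\beta>2$, then $L_T$ has an attracting $2$-cycle for some real-analytic $f\in\mathcal F_{\alpha,\beta}$.
\end{lemma}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{theorem}\label{thm:sharp}
For $0<\alpha<1<\beta$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\alpha\ge1/2$ and $\beta\le2$.
\item For every $f\in\mathcal F_{\alpha,\beta}$ and every $y\in\mathbb R^2$, we have $V(L_Ty)\le V(y)$.
\item For every $f\in\mathcal F_{\alpha,\beta}$, LT converges to $0$ from every starting point.
\item For every real-analytic $f\in\mathcal F_{\alpha,\beta}$, LT converges from almost every starting point.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:global}, (i) implies the other statements. If (i) fails, take $f$ from Lemma~\ref{lem:cycles} and let $y$ be a point of the cycle. The cycle attracts an open set, so (iii) and (iv) fail. Since $y\ne0$, there are points $y^0$ arbitrarily near $y$ with $V(y^0)<V(y)$. For these, $V(y^{2n})\to V(y)>V(y^0)$, so (ii) fails.
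\end{proof}

Taking $\alpha$ just below $1/2$ and $\beta$ just above $1$ in Lemma~\ref{lem:cycles} shows that the factor $2$ in Proposition~\ref{prop:Hilbert}(ii) is optimal.

Outside the sharp range, damping restores global convergence. By \eqref{eq:plane}, the point $Ty+\frac\alpha\beta(L_Ty-Ty)$ is a gradient step from $Ty$ with step size $t\in[\alpha/\beta^2,1/\beta]$. Such a step lowers $V$ by at least $\frac t2\|\nabla V(Ty)\|^2\ge\alpha tV(Ty)$. So the damped iteration multiplies $V$ by at most $1-\alpha^2/\beta^2$, for every $f\in\mathcal F_{\alpha,\beta}$.

\section{Examples}

\subsection{Hyperbola and Line}

Let $f(x):=x+\frac12(\sqrt{1+x^2}-1)$. Then $f''>0$ and $|x|f''(x)\le1/(3\sqrt3)<1/5$. For $x\ge0$ we have $0\le f\le xf'$ and $f'\ge1$. For $x\le0$ we have $x\le f\le0$ and $f'\ge1/2$. Hence $-4/5\le ff''/(f')^2\le1/5$, and $\lambda f\in\mathcal F_{4/5,\,9/5}$ for every $\lambda\ne0$. LT therefore solves each of these nonconvex problems from every starting point, with rate bounds that are independent of $\lambda$.

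\subsection{Circle and Line}

Let $A=\mathbb R\times\{0\}$, and let $B$ be the unit circle centred at $(0,-a)$, where $0<a<1$. The experiments in \cite[Section~4.1]{CL1} treat $a=1/2$. Benoist proved that DR converges to a point of $A\cap B$ from every starting point off the vertical axis \cite{Ben}. The same statement is false for LT.

\begin{proposition}
For every $a\in(0,1)$, the operator $L_T$ has a $2$-cycle $\{(x,z),(-x,z)\}$ with $x>1$.
\end{proposition}

\begin{proof}
After the isometric change of variable $s:=a-z$, formula \eqref{eq:T} becomes
\[
T(x,s)=\big(x/\rho,\ a+s-s/\rho\big),\qquad\rho=\sqrt{x^2+s^2}.
\]
For $\theta\in[0,\pi/2)$, define $\rho>1$ by $(\rho^2-1)\cos^2\theta=(a+\sin\theta)^2$, and put
\[
v^0:=\rho(\cos\theta,-\sin\theta),\qquad u:=\rho(-\cos\theta,-\sin\theta).
\]
Then $v^1=(\cos\theta,\,a-(\rho-1)\sin\theta)$, and
\[
\langle u-v^1,v^1-v^0\rangle=(\rho^2-1)\cos^2\theta-(a+\sin\theta)^2=0.
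\]
Consider the continuous function $\phi(\theta):=\langle u-v^2,v^2-v^1\rangle$. At $\theta=0$ we have $\rho=\sqrt{1+a^2}$, $v^1=(1,a)$ and $v^2-v^1=(1-1/\rho)(-1,a)$. Thus $\phi(0)=2(1-1/\rho)(\rho-a^2)>0$.

Since $\rho\to\infty$ as $\theta\uparrow\pi/2$, there is $\theta_1>0$ with $(\rho-1)\sin\theta_1=a$. There $v^1=(\cos\theta_1,0)$ and $v^2=(1,a)$. Both entries of $v^2-v^1$ are positive and both entries of $u-v^2$ are negative, so $\phi(\theta_1)<0$.

Choose $\theta\in(0,\theta_1)$ with $\phi(\theta)=0$. Then $u$ satisfies \eqref{eq:LT}. Clearly $v^1\ne v^0$. Also $v^2\ne v^1$, because a fixed point of $T$ with $x>0$ must have $s=a$. The two steps are not parallel, since otherwise \eqref{eq:LT} would give $0=\langle u-v^1,v^2-v^1\rangle=\|v^2-v^1\|^2$. Hence $L_Tv^0=u$, and $L_Tu=v^0$ by symmetry. Finally, $\rho^2\cos^2\theta=1+a^2+2a\sin\theta>1$.
\end{proof}

\subsection{Polyhedral Feasibility}

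Let $A=\mathbb R\times\{0\}$, and let $B$ be the epigraph of
\[
f(x):=\max\Big\{\frac x9+98,\ \frac x4+102,\ \frac x2\Big\}.
\]
The breakpoints of $f$ are $-144/5$ and $408$. The line $A$ meets the interior of $B$, and $A\cap B=(-\infty,-882]\times\{0\}$. DR solves this convex problem from every starting point \cite{LM}.

\begin{proposition}
The points $(0,0)$ and $(4016,1106)$ form an attracting $2$-cycle of both LT and PLT. Both methods enter this cycle from every point of the sector
\[
\Sigma:=\{(x,z):z\ge0,\ 3x-4z>2550\}.
\]
Attracting $2$-cycles also occur for the graph, and for the epigraph, of a real-analytic, strictly convex, increasing function with a simple root.
\end{proposition}

\begin{proof}
Suppose that $f$ is convex and differentiable at $t$, that $s\ge0$, and that $S(t,s)=(x,z)$. Then $(x,-z)-(t,f(t))=s(f'(t),-1)$ is an outward normal to the epigraph. So $T(x,z)=(t,s)$, whether $B$ is the epigraph or the graph.

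For $v^0=(0,0)$, this rule gives $v^1=(-24,96)$ and $v^2=(-45,189)$. These points are not collinear, and $u=(4016,1106)$ satisfies \eqref{eq:LT}, because
\[
\langle(4040,1010),(-24,96)\rangle=0=\langle(4061,917),(-21,93)\rangle.
\]
For $v^0=(x,z)\in\Sigma$, the rule gives
\[
v^1=\tfrac25(2x-z,\ x+2z),\qquad v^2=\tfrac4{25}(3x-4z,\ 4x+3z),
\]
since both points have abscissa greater than $408$ and positive ordinate. The vectors $v^1,v^2$ are linearly independent, and $v^{i-1}-v^i=\frac12(z_i,-x_i)$. Hence the three points are not collinear, and $L_Tv^0=(0,0)$.

Now $(4016,1106)$ is interior to $\Sigma$, $P_A\Sigma\subseteq\Sigma$, and $P_A(0,0)=(0,0)$. So both methods have the stated cycle. Both maps are smooth near $(0,0)$ and constant near $(4016,1106)$, so the cycle is attracting.

Finally, convolve $f$ with a Gaussian of small variance. The result is real-analytic and strictly convex, and its derivative lies in $(1/9,1/2)$. As the variance tends to zero, it converges to $f$ in $C^2$ on compact sets that avoid the breakpoints. None of the projections computed along either cycle lands on a breakpoint, and $\det DS\ge1$ at the corresponding points. By the implicit function theorem, the perturbed maps converge in $C^1$ near the cycle, which therefore persists.
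\end{proof}

\section{Conclusion}

The Lyapunov surrogate update is a gradient step on the true Lyapunov function, with a step size measured along one DR step. For plane curves, this gives descent and global convergence on $\mathcal F_{\alpha,\beta}$ exactly when $\alpha\ge1/2$ and $\beta\le2$. The polyhedral example shows that a general convergence theorem for convex feasibility requires a modification of the method, such as a safeguard.

Our characterisation concerns classes of curves, and an individual curve outside $\mathcal F_{1/2,2}$ may still be well behaved. In particular, we have not shown that the cycle for the circle is attracting. Whether LT converges from almost every starting point for a circle and a line remains open.

\appendix

\section*{Appendix A: Proof of Lemma~\ref{lem:triangle}}

The quantity
\[
\mathcal E(W):=k\|h\|^2-\big(W(p+h)-W(p)-\langle\nabla W(p),h\rangle\big)
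\]
is linear in $W$, and $\mathcal E(\|\cdot\|^2)=\|h\|^2$. We may write $W=(1-2\varepsilon)\widetilde W+\varepsilon\|\cdot\|^2$, where $\widetilde W$ satisfies the hypothesis with $\varepsilon=0$. It therefore suffices to prove that $\mathcal E(W)\ge0$ when $\frac12\le\Phi''\le2$.

We use the subscripts $x$ and $z$ for components. The hypothesis is preserved when $\Phi(x)$ is replaced by $\Phi(\tau x)/\tau^2$ with $\tau\ne0$. So we may assume that $\|h\|=1$ and $h_x\ge0$. Write $d=\|d\|(c,s)$ with $c^2+s^2=1$. The vectors $d$ and $h-d$ are orthogonal, so both have norm at most $1$, and $h-d$ is a multiple of $(s,-c)$. Thus
\begin{equation}\label{eq:legs}
|d_x|\le|c|,\qquad|h_x-d_x|\le|s|.
\end{equation}
Put $g(t):=\Phi''(p_x+t)-\frac12\in[0,\frac32]$. Let $\bar g$ be the mean value of $g$ between $0$ and $d_x$, with $\bar g:=0$ if $d_x=0$. Then
\[
k=(\tfrac12+\bar g)c^2+s^2=\tfrac12+\tfrac12s^2+\bar gc^2.
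\]
By Taylor's formula,
\[
W(p+h)-W(p)-\langle\nabla W(p),h\rangle=\tfrac12-\tfrac14h_x^2+G,\qquad G:=\int_0^{h_x}(h_x-t)g(t)\,dt.
\]
We must therefore show that
\begin{equation}\label{eq:goal}
G\le\tfrac14h_x^2+\tfrac12s^2+\bar gc^2.
\end{equation}
Note that $G\le\frac34h_x^2$ in all cases.

\emph{Case 1: $\bar g\ge1/2$.} The right side of \eqref{eq:goal} is at least $\frac14h_x^2+\frac12\ge\frac34h_x^2$.

\emph{Case 2: $d_x\le0$.} By \eqref{eq:legs} we have $h_x\le|s|$, so the right side is again at least $\frac34h_x^2$.

\emph{Case 3: $\bar g<1/2$ and $d_x>0$.} Let $e:=\max\{h_x-d_x,0\}$. Then $e\le|s|$, $h_x\le d_x+e$, and $2d_xe+e^2\le h_x^2$. The part of $G$ with $t\le d_x$ is at most $h_x\bar gd_x$, and the rest is at most $\frac34e^2$. Hence
\[
G\le\bar gd_x^2+\tfrac12d_xe+\tfrac34e^2
=\bar gd_x^2+\tfrac14(2d_xe+e^2)+\tfrac12e^2
\le\bar gc^2+\tfrac14h_x^2+\tfrac12s^2.
\]
This proves \eqref{eq:goal}. \qed

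\section*{Appendix B: Supporting Lemmas for Theorem~\ref{thm:sharp}}

We construct $f$ from $N$. Call $N\in C^\infty(\mathbb R)$ \emph{admissible} if it is odd, $N'(0)=1$, and $N'$ takes its values in a compact subset of $(\alpha,\beta)$. Write $N(t)=t\,n(t)$, where $n(t)=\int_0^1N'(\tau t)\,d\tau$, and define
\begin{equation}\label{eq:fN}
f_N(x):=x\exp\int_0^x\frac{1-n(t)}{t\,n(t)}\,dt.
\end{equation}
The integrand is smooth, because $n(0)=1$ and $n>0$. The function $f_N$ is odd, $f_N'>0$, and $f_N/f_N'=N$. So $\lambda f_N\in\mathcal F_{\alpha,\beta}$ for all $\lambda>0$. If $N$ is real-analytic, then so is $f_N$.

\begin{lemma}\label{lem:flat}
Let $f\in C^2(\mathbb R)$ satisfy $|f|<R$ and $|f''|<1/(4R)$ on $[-3R,3R]$. For $y\in(-R,R)^2$, the point $Ty$ is the only $w\in[-3R,3R]\times\mathbb R$ with $Sw=y$. The map $T$ is $C^1$ on $(-R,R)^2$, and it depends continuously in the $C^1$ norm on $f\in C^2[-3R,3R]$. In particular, $T\to I$ in $C^1$ as $f\to0$ in $C^2[-3R,3R]$.
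\end{lemma}

\begin{proof}
Let $y=(x,z)$. Any minimiser $t$ of $\frac12(t-x)^2+\frac12(f(t)+z)^2$ satisfies $|t-x|\le|f(x)+z|<2R$. On $[-3R,3R]$ this function has second derivative
\[
1+f'(t)^2+(f(t)+z)f''(t)\ge\tfrac12.
\]
So the minimiser is its only critical point there, which is the first claim. The displayed expression equals $\det DS$ at $(t,z+f(t))$. The other claims follow from the implicit function theorem and the formula $DT(y)=DS(Ty)^{-1}$.
\end{proof}

When $f$ is odd, $T$ is odd on this square. Hence $L_T$ is odd near the cycles constructed below.

\begin{lemma}\label{lem:upper}
If $\beta>2$, then $L_T$ has an attracting $2$-cycle for some $f=\lambda f_N$ with $N$ admissible.
\end{lemma}

\begin{proof}
Choose $b\in(0,1)$ with $(b+1)/b<\beta$. Then there is an admissible $N$ with $N(x)=x+1$ for $x\ge b$. Apply Lemma~\ref{lem:flat} with $R=2$ and $\lambda$ small. For all $y$ near $(1,0)$ we have $x_1,x_2>b$, so $m=k=1$ in \eqref{eq:plane} and
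\[
L_Ty=(x_1-N(x_1),0)=(-1,0).
\]
By symmetry, $L_Ty=(1,0)$ for all $y$ near $(-1,0)$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\alpha<1/2$, then $L_T$ has an attracting $2$-cycle for some $f=\lambda f_N$ with $N$ admissible.
\end{lemma}

\begin{proof}
We place a narrow dip in $N'$ exactly where the step size is measured. Fix $m_0\in(\alpha,\frac12)$, to be taken close to $\frac12$. Choose $\psi\in C_c^\infty(\mathbb R)$ with
\[
\psi(0)=0,\qquad\psi(1)=m_0-1,\qquad\psi'(0)=\psi'(1)=-\tfrac14,\qquad\alpha<1+\psi'<\beta.
\]
This is possible because $m_0$, $\frac34$ and $1$ lie in $(\alpha,\beta)$, and $\psi$ may return to zero as slowly as we wish.

\emph{Step 1: the parameters.} For $\zeta>0$ and small $\delta>0$, put
\[
k_0:=\frac{1+m_0\zeta^2}{1+\zeta^2},\quad z_1:=\zeta-\frac\delta\zeta,\quad N_1:=1+m_0\delta,\quad
f_1:=\frac\delta\zeta\exp\int_0^1\frac{\delta\,dt}{1+\delta(t+\psi(t))}.
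\]
Consider the following equations in $\zeta$ and $x_1$:
\begin{equation}\label{eq:cycle}
z_1(2-1/k_0)=f_1,\qquad 2x_1=N_1/k_0-z_1f_1/N_1.
\end{equation}
At $\delta=0$ the first reads $\zeta(2-1/k_0)=0$, and its left side changes sign at $\zeta_*:=(1-2m_0)^{-1/2}$. So for small $\delta$ it has a solution $\zeta$, with $\zeta\to\zeta_*$ and $k_0\to\frac12$ as $\delta\to0$. The second equation then defines $x_1$, and $x_1\to1$. Put $x_2:=x_1-\delta$.

\emph{Step 2: the curve.} Fix a smooth function $\chi$ that vanishes on $[0,\frac14]$ and equals $1$ on $[\frac12,\infty)$. Let $N$ be the odd function with
\[
N(x):=x+(1-x_2)\chi(x)+\delta\,\psi\big((x-x_2)/\delta\big)\qquad(x\ge0).
\]
For small $\delta$ it is admissible, and
\[
N(x_2)=1,\qquad N(x_1)=N_1,\qquad N'(x_1)=N'(x_2)=\tfrac34.
\]
Choose $\lambda$ so that $f:=\lambda f_N$ satisfies $f(x_2)=\delta/\zeta$. From $f'/f=1/N$ we get $f'(x_2)=\delta/\zeta$, $f(x_1)=f_1$ and $f'(x_1)=f_1/N_1$.

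As $\delta\to0$, the function $N$ tends uniformly to the identity and equals it on $[-\frac14,\frac14]$. Hence $f_N$ tends to the identity locally uniformly, and $\lambda\to0$. We have $f(x)=\lambda x$ on $[-\frac14,\frac14]$, while $f'=f/N$ and $f''=f(1-N')/N^2$ elsewhere. So $f\to0$ in $C^2$ on compact sets, and Lemma~\ref{lem:flat} applies with $R:=\zeta_*+2$.

\emph{Step 3: the cycle.} Put
\[
v^2:=(x_2,\zeta),\qquad v^1:=Sv^2=(x_1,z_1),\qquad v^0:=Sv^1=(x_1+z_1f_1/N_1,\ z_1-f_1).
\]
By Lemma~\ref{lem:flat}, $Tv^0=v^1$ and $Tv^1=v^2$. In \eqref{eq:plane} we have $m=m_0$ and $k=k_0$. Therefore \eqref{eq:cycle} gives
\[
L_Tv^0=(x_1-N_1/k_0,\ z_1-z_1/k_0)=-v^0.
\]
By oddness, $\{v^0,-v^0\}$ is a $2$-cycle, and $D(L_T^2)(v^0)=DL_T(v^0)^2$.

\emph{Step 4: attraction.} For $y$ near $v^0$, write $w=(x,z):=T^2y$ and $\ell:=zf'(x)$. Then \eqref{eq:plane} reads $L_Ty=Sw-\nabla V(Sw)/k$, where
\[
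k=m+(1-m)\nu,\qquad m=\frac{N(x+\ell)-N(x)}{\ell},\qquad\nu=\frac{N(x)^2}{N(x)^2+z^2}.
\]
We differentiate at $w=v^2$, using the tangent coordinates $\xi:=\mathrm dx$ and $\eta:=\mathrm dz/\zeta$. At that point $f''/f'=(1-N')/N=\frac14$, so $\mathrm d\ell/\ell=\xi/4+\eta$. Since $N'(x_1)=N'(x_2)=\frac34$, we find
\begin{gather*}
\mathrm dm=(\tfrac34-m_0)(\tfrac14\xi+\eta),\qquad
\mathrm d\nu=2\nu(1-\nu)(\tfrac34\xi-\eta),\\
\mathrm dk=(1-\nu)\,\mathrm dm+(1-m_0)\,\mathrm d\nu.
\end{gather*}
Also $\nabla^2V(v^1)=\operatorname{diag}(\frac34,1)$. As $\delta\to0$, we have $DS\to I$, $DT\to I$, $k\to\frac12$ and $\nabla V(v^1)\to(1,\zeta_*)$. So, in these coordinates, $DL_T(v^0)$ tends to the map
\[
(\xi,\eta)\mapsto\big(-\tfrac12\xi+4\,\mathrm dk,\ -\eta+4\,\mathrm dk\big),\qquad\text{with }\nu=1/(1+\zeta_*^2).
\]
This map depends only on $m_0$. As $m_0\uparrow\frac12$, we have $\nu\to0$ and $4\,\mathrm dk\to\xi/4+\eta$, so its matrix tends to
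\[
\begin{bmatrix}-1/4&1\\ 1/4&0\end{bmatrix}.
\]
The eigenvalues of this matrix are $(-1\pm\sqrt{17})/8$, and both lie in $(-1,1)$. Choosing first $m_0$ close to $\frac12$, and then $\delta$ small, makes the cycle attracting.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
Take $N$ and $\lambda$ from Lemma~\ref{lem:upper} or Lemma~\ref{lem:lower}. Convolve $N$ with a centred Gaussian of variance $\sigma^2$, divide by the derivative at $0$, and call the result $N_\sigma$. This function is odd and real-analytic. Convolution preserves the bounds on $N'$, and the normalising factor tends to $1$, so $N_\sigma$ is admissible for small $\sigma$.

As $\sigma\to0$, we have $N_\sigma\to N$ with all derivatives, locally uniformly. By \eqref{eq:fN}, $\lambda f_{N_\sigma}\to\lambda f_N$ in $C^2$ on compact sets. By Lemma~\ref{lem:flat}, the DR operators converge in $C^1$ on the square used in the construction. Since $L_Ty$ is a smooth function of the noncollinear triple $(y,Ty,T^2y)$, the LT operators converge in $C^1$ near the cycle. The attracting cycle therefore persists for the real-analytic function $\lambda f_{N_\sigma}\in\mathcal F_{\alpha,\beta}$ when $\sigma$ is small.
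\end{proof}

\end{document}
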